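# A Study of Consistent Marginals in Hypertrees of Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When domains are sets of variables, marginals that agree on their overlaps are guaranteed to come from a joint exactly when the domains form a hypertree. Shafer (1991) defined hypertrees in an arbitrary lattice. This paper asks whether his definition still characterizes the guarantee when the lattice consists of commuting partitions of a finite set.

The answer depends on the potentials. For belief functions, the guarantee holds exactly on Shafer's hypertrees. For subsets and for dynamic programming, it holds exactly on *local hypertrees*, whose tree may vary from one point of the set to another. For probability distributions, it holds on all local hypertrees, and on nothing else unless a section of the lattice contains the seven nonzero linear functionals on $GF(2)^3$. Exceptions do occur in that case, and we do not classify them. We also compute marginals of semiring-valued potentials on a local hypertree in polynomially many operations, even though every hypertree cover in the lattice may have an exponentially large domain.

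## 1. Introduction

Call a hypergraph *regular* if potentials on its domains that agree pairwise are always the marginals of a single potential. For sets of variables, the regular hypergraphs are known to be the hypertrees when the potentials are

—probability distributions (Vorob'ev 1962),

—relations (Beeri, Fagin, Maier, and Yannakakis 1983),

or

—tables with values in a positive semiring, up to normalization (Atserias and Kolaitis 2020).

Shafer (1991) freed hypertree computation from variables. His domains are elements of a lattice, and his hypertrees are built by adding twigs, which are defined by a lattice equation. He showed that this definition suffices for computation. Is it also what regularity requires? And do his examples still agree about which hypergraphs are regular?

This paper takes up these questions for domains that are partitions of a set, as in Shafer, Shenoy, and Mellouli (1987). Shafer's combination axiom then requires the partitions to commute. We assume neither distributivity nor equality of block sizes. Each point $\omega$ determines a quotient of the lattice, in which two partitions are identified when they have the same block at $\omega$. A *local hypertree* is a hypergraph that becomes a hypertree in each of these quotients. Our results are these.

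| Potentials | Assumption | Regular hypergraphs |
|---|---|---|
| Belief functions | finite set | hypertrees |
| Subsets | lattice of finite length | local hypertrees |
| Dynamic programming | finite set | local hypertrees |
| Probability distributions | finite set, no Fano section (Section 5.2) | local hypertrees |
| Linear equations | subspaces of a finite-dimensional space, infinite field | hypertrees |

That hypertrees are regular is the routine half. The new parts are the converses, the larger class of local hypertrees, and the disagreement among the examples.

Several earlier works come close. Kohlas (2017) develops computation on hypertrees of partitions and explains that join trees and hypertrees are no longer equivalent there. Hegner (1993) studies pairwise consistency for abstract database views and finds it independent of hypergraph acyclicity. Douthitt and Oxley (2024) find the excluded induced minors for matroids glued from projective geometries over $GF(q)$, and two of the operations in Section 5.4 generalize theirs. Structure that varies with the configuration is familiar as context-specific independence (Boutilier et al. 1996).

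**Outline of the Paper.** Chapter 2 collects the lattice theory. Chapter 3 treats subsets, dynamic programming, and linear equations, and gives the computational theory. Chapter 4 treats belief functions. Chapter 5 treats probability.

**Topics Not Discussed.** We do not consider partitions that fail to commute, probabilities on infinite sets, or linear equations over finite fields. Nor do we list the hypergraphs that are regular for probability in lattices with a Fano section.

## 2. Mathematical Preliminaries

We use the elementary theory of modular lattices freely; see Birkhoff (1967).

### 2.1. Commuting Partitions

Let $\Omega$ be a non-empty set. For partitions $x$ and $y$ of $\Omega$, write $x\le y$ when $y$ refines $x$. Thus $x\vee y$ is the common refinement, and $x\wedge y$ is the finest common coarsening. Write $[\omega]_x$ for the block of $x$ containing $\omega$, and $A^x$ for the union of the blocks of $x$ that meet $A$. Call $A$ *$x$-measurable* if $A^x=A$.

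Two partitions $x$ and $y$ *commute* if a block of $x$ and a block of $y$ meet whenever they lie in the same block of $x\wedge y$. Equivalently,

$$(A^x)^y=A^{x\wedge y}\quad\text{for all }A. \tag{2.1}$$

For any partition $x$,

$$(A\cap B)^x=A\cap B^x\quad\text{if $A$ is $x$-measurable.} \tag{2.2}$$

In view of (2.2), Shafer's combination axiom for subsets is equivalent to (2.1).

A *frame lattice* $L$ is a lattice of pairwise commuting partitions, under these operations, that has finite length and contains $0=\{\Omega\}$ and the partition $1$ into singletons. Such a lattice is modular. So it has a rank function $r$, with $r(x\vee y)+r(x\wedge y)=r(x)+r(y)$.

### 2.2. Local Lattices

Write $x\le_\omega y$ if $[\omega]_y\subseteq[\omega]_x$, and $x\sim_\omega y$ if these blocks are equal.

**Lemma 2.1.**

(i) The relation $\sim_\omega$ is a congruence on $L$. The quotient $L_\omega$ is ordered by $\le_\omega$.

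(ii) If $x\le_\omega y$, then $[\omega]_x$ is $y$-measurable. Otherwise $[\omega]_x$ contains no block of $y$.

(iii) On the domains below $x$, the relation $\le_\omega$ and the rank $r_\omega$ in $L_\omega$ depend only on $[\omega]_x$.

*Proof:* (i) We have $[\omega]_{x\vee y}=[\omega]_x\cap[\omega]_y$ and $[\omega]_{x\wedge y}=([\omega]_x)^y$.

(ii) Suppose $[\omega]_x$ contains a block $C$ of $y$. Then $[\omega]_x=C^x$ is a block of $x\wedge y$, by (2.1). So it is $y$-measurable and contains $[\omega]_y$.

(iii) The block $[\omega]_x$ determines $[\omega]_y$ for $y\le x$, and every class below the class of $x$ has a representative below $x$. ∎

For sets of variables with at least two values each, $L_\omega=L$ for every $\omega$. The same is true for the partitions of a group into cosets of normal subgroups.

### 2.3. Hypertrees and Join Trees

In this section and the next, the lattice is any modular lattice of finite length.

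A *hypergraph* $H$ is a finite non-empty family of domains, called its *members*. We allow repetitions. Following Shafer, we call $H$ a *hypertree* if it has a *construction ordering*: an ordering $h_1,\dots,h_n$, with a branching $b(i)<i$, such that

$$h_i\wedge(h_1\vee\dots\vee h_{i-1})=h_i\wedge h_{b(i)}\quad\text{for }i=2,\dots,n. \tag{2.3}$$

A hypergraph $H$ on a frame lattice is a *local hypertree* if its image $H_\omega$ in $L_\omega$ is a hypertree for every $\omega$.

Consider a tree whose nodes are the members of $H$. The *separator* of an edge $\{g,h\}$ is $g\wedge h$. The *weight* of the tree is the sum of the ranks of its separators. The tree is a *join tree* if, for all $g$ and $h$, every node on the path from $g$ to $h$ is above $g\wedge h$. An *outward ordering* of the tree is one in which each node $h_i$ after the first is adjacent to an earlier node $h_{b(i)}$.

The next lemma adapts the spanning tree criterion of Bernstein and Goodman (1981).

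**Lemma 2.2.**

(i) Any two join trees have the same separators, with the same multiplicities.

(ii) The edges $\{h_i,h_{b(i)}\}$ of a construction ordering form a join tree.

(iii) If $H$ is a hypertree, then every outward ordering of a join tree, or of a tree of maximum weight, is a construction ordering.

*Proof:* (i) In a join tree, the members above $x$ form a subtree, if there are any. So the number of separators above $x$ does not depend on the tree. Now use downward induction on the finitely many possible separators.

(ii) By (2.3), $h_i\wedge g\le h_{b(i)}\wedge g$ for every earlier $g$. Use induction on $i$.

(iii) For an outward ordering of any tree,

$$r(\vee H)=\sum_i r(h_i)-\sum_{i\ge2}r\big(h_i\wedge(h_1\vee\dots\vee h_{i-1})\big)\le\sum_i r(h_i)-\text{weight},$$

with equality exactly when (2.3) holds. If some tree attains equality, then all trees of maximum weight do. By (i) and (ii), these include the join trees. ∎

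### 2.4. Rings

A domain, or a set of domains, *fits* $H$ if it lies below a single member of $H$. A *ring* is a sequence of domains $a_1,\dots,a_k$, with $k\ge3$ and indices taken modulo $k$, such that $\{a_i\mid i\in I\}$ fits exactly when $I$ is contained in some pair $\{i,i+1\}$.

We call the domains $e_i=a_i\vee a_{i+1}$ the *sides* of the ring. No member of $H$ is above two sides. The ring is *tight*, with *base* $z$, if every $a_i$ covers $z$. In that case $e_i$ covers $a_i$ and $a_{i+1}$, by modularity.

We will use the following theorem of Beeri et al. (1983). A finite family of finite sets has a join tree if and only if the graph joining elements that share a set is chordal and each clique of this graph lies in one of the sets.

**Lemma 2.3.** A hypergraph with a ring has no join tree. A hypergraph with no join tree has a tight ring.

*Proof:* Given a finite set $M$ of domains, consider the sets $\{x\in M\mid x\le h\}$ for $h\in H$. A join tree for $H$ is a join tree for these sets. Taking $M$ to be a ring, we obtain the first statement.

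If $M$ consists of the pairwise meets of members, then a join tree for the sets is also one for $H$. So if $H$ has no join tree, there is either a chordless cycle of length at least four, which is a ring, or a minimal clique $x_1,\dots,x_m$ that does not fit, with $m\ge3$. In the second case, joining each of $x_1,x_2,x_3$ with $x_4\vee\dots\vee x_m$ gives a ring.

Now choose a ring and a domain $z$ below all its terms. Make $r(z)$ as large as possible, then $k$ as small as possible, and then $\sum r(a_i)$ as small as possible. No term equals $z$, for then three consecutive terms would fit. Suppose, say, that $z<y<a_1$.

If $\{y,a_i,a_{i+1}\}$ fits for every $i$, then the $a_i\vee y$ form a ring above $y$, contrary to the choice of $z$. So $\{y,a_j,a_{j+1}\}$ fails to fit for some $j$, and necessarily $2\le j\le k-1$. Since $y$ fits with $a_2$ and with $a_k$, there is a largest $s$ in $[2,j]$ such that $y$ fits with $a_s$, and a smallest $t$ in $[j+1,k]$ such that $y$ fits with $a_t$. Then $y,a_s,\dots,a_t$ is a ring. It is either shorter than the chosen ring or obtained from it by lowering $a_1$. Both are impossible. ∎

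### 2.5. Regularity

A collection $\{\varphi_h\}_{h\in H}$, with $\varphi_h$ a potential on $h$, is *consistent* if $\varphi_g$ and $\varphi_h$ always have the same marginal on $g\wedge h$. A *joint* is a potential on $1$ whose marginals are the $\varphi_h$. We call $H$ *regular* for a given kind of potential if every consistent collection has a joint. The word is borrowed from Vorob'ev. Omitting a member that lies below another does not affect regularity.

## 3. Subsets

In this chapter, a potential on $x$ is an $x$-measurable set $R$, and its marginal on $y\le x$ is $R^y$. By (2.1), a collection $\{R_h\}$ is consistent exactly when every block of $g$ in $R_g$ meets $R_h$, for all $g$ and $h$. If there is a joint, then $\bigcap R_h$ is one.

### 3.1. Two Obstructions

**Lemma 3.1.** Suppose $H_\omega$ has a join tree but is not a hypertree. Then there are blocks $B_h$ of the members $h$ that meet pairwise but have no common point.

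*Proof:* Take an outward ordering of the join tree. Then (2.3) fails in $L_\omega$ for some $i$. Set $y=h_1\vee\dots\vee h_{i-1}$, $u=h_i\wedge y$, and $s=h_i\wedge h_{b(i)}$. Choose $\omega'$ in $[\omega]_s$ but not in $[\omega]_u$. Set $B_h=[\omega']_h$ for $h_i$ and its descendants, and $B_g=[\omega]_g$ for the other members.

For $h$ of the first kind and $g$ of the second, $g\wedge h\le_\omega s$. So $B_g$ and $B_h$ lie in one block of $g\wedge h$, and they meet. A point common to all the blocks would lie in $[\omega]_y\cap[\omega']_{h_i}$. But this set is contained in $[\omega]_u\cap[\omega']_u$, which is empty. ∎

**Lemma 3.2.** If $H_\omega$ has a ring, then $H$ is not regular for subsets.

*Proof:* By Lemma 2.3, there are $a_1,\dots,a_k$ in $L$ whose images form a tight ring for $H_\omega$. Set $A_i=[\omega]_{a_i}$, and

$$D_i=A_i\setminus A_{i+1}\quad(i<k),\qquad D_k=A_k\cap A_1.$$

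Each $D_i$ is a proper subset of $A_i$, and the $D_i$ together cover $A_1$.

If $e_i\le_\omega x$, then $D_i$ is $x$-measurable, by Lemma 2.1. We claim that otherwise $D_i$ contains no block of $x$. Suppose it contains the block $C$. Then it contains $C^{e_i}$, which is a block of $x\wedge e_i$. Lemma 2.1 gives $a_i\le_\omega x\wedge e_i$. Since $e_i$ covers $a_i$ in $L_\omega$, it follows that $x\wedge e_i\sim_\omega a_i$. Thus $A_i$ is a block of $x\wedge e_i$ that properly contains another, which is absurd.

For each $x$ that fits, set $R_x=\Omega\setminus D_i$ if $e_i\le_\omega x$, and $R_x=\Omega$ if there is no such $i$. By the claim, $(R_h)^x=R_x$ whenever $x\le h$. So $\{R_h\}$ is consistent. Now take a member $h$ with $e_1\le_\omega h$. Its block $[\omega]_h$ lies in $R_h$. But this block also lies in $A_1$, and so it misses $\bigcap R_g$. ∎

### 3.2. Moving Outward

On a local hypertree we can move outward without knowing the tree in advance.

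Begin with any member $h_1$ and any block $B_1$ of $h_1$. Suppose we have chosen $h_1,\dots,h_{i-1}$ and blocks $B_1,\dots,B_{i-1}$ with non-empty intersection $C$. By Lemma 2.1, the ranks $r_\omega(h\wedge h_j)$, for $j<i$, are the same for all $\omega$ in $C$. Choose a new member $h_i$ and an index $b(i)<i$ to maximize $r_\omega(h_i\wedge h_{b(i)})$, breaking ties by a fixed rule. Then choose any block $B_i$ of $h_i$ that meets $B_{b(i)}$.

**Lemma 3.3.** If $H$ is a local hypertree, then $B_i$ meets $C$. When the procedure ends, it has produced a construction ordering of $H_\omega$ for every $\omega$ in the final intersection.

*Proof:* Take $\omega\in C$, and set $y=h_1\vee\dots\vee h_{i-1}$. Our choices through $h_i$ are the first steps of Prim's (1957) algorithm for a tree of maximum weight on $H_\omega$. So $h_i\wedge y\sim_\omega h_i\wedge h_{b(i)}$, by Lemma 2.2. The block $B_i$ lies in $[\omega]_{h_i\wedge h_{b(i)}}=[\omega]_{h_i\wedge y}$. Since $h_i$ and $y$ commute, it meets $[\omega]_y=C$. For $\omega$ in the final intersection, all our choices are steps of Prim's algorithm, and Lemma 2.2 applies again. ∎

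**Theorem 3.4.** A hypergraph on a frame lattice is regular for subsets if and only if it is a local hypertree.

*Proof:* If some $H_\omega$ is not a hypertree, then by Lemma 2.3 either Lemma 3.1 or Lemma 3.2 applies. Conversely, suppose $\{R_h\}$ is a consistent collection on a local hypertree. Start the procedure with any block in any $R_h$. Consistency lets us choose every $B_i$ inside $R_{h_i}$. By Lemma 3.3, the initial block meets $\bigcap R_g$. ∎

### 3.3. Dynamic Programming

Here a potential on $x$ is a real function constant on the blocks of $x$, and we marginalize by maximizing.

**Corollary 3.5.** If $\Omega$ is finite, then $H$ is regular for dynamic programming if and only if it is a local hypertree.

*Proof:* The indicators of consistent subsets are consistent potentials. If they have a joint $\varphi$, then $\{\varphi=1\}$ is a joint for the subsets. Conversely, suppose $\{\varphi_h\}$ is consistent on a local hypertree. For every $c$, the sets $\{\varphi_h\ge c\}$ are consistent, and so their intersection is a joint for them. Hence $\min_h\varphi_h$ is a joint for $\{\varphi_h\}$. ∎

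### 3.4. Linear Equations

Let $\Omega$ be a finite-dimensional vector space. A subspace $x$ of linear forms partitions $\Omega$ by the values of these forms. These partitions make a frame lattice with $L_\omega=L$. A potential on $x$ is the solution set of a system of equations $v=c$, with $v\in x$.

**Corollary 3.6.** Over an infinite field, $H$ is regular for linear equations if and only if it is a hypertree.

*Proof:* Sufficiency follows from Theorem 3.4. The blocks in Lemma 3.1 are solution sets, so it remains to rule out a ring $a_1,\dots,a_k$.

Choose $v_i\in a_i$ so that $v_i-v_{i+1}$ belongs only to members above $e_i$. This is possible, because we need only avoid finitely many proper subspaces of $a_1\times\dots\times a_k$. Give the members above $e_i$ the equation $v_i-v_{i+1}=0$ for $i<k$, and give those above $e_k$ the equation $v_k-v_1=1$. Give the other members no equation. Each equation has solutions, and its marginal is vacuous on any subspace not containing its form. So the collection is consistent. But the equations add up to $0=1$. ∎

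### 3.5. Computational Theory

Suppose $\Omega$ is finite, and $\varphi_h$ is a function from the blocks of $h$ to a commutative semiring. The marginal of the product on a member $g$ assigns to each block $B$ of $g$ the sum of $\prod\varphi_h$ over the blocks of $\vee H$ inside $B$. We compute it by a recursion in the manner of recursive conditioning (Darwiche 2001).

**Theorem 3.7.** Suppose $H$ is a local hypertree with $n$ members, each having at most $N$ blocks. Then the marginals of the product on all the members can be found with $O(n^3N^2)$ semiring operations.

*Proof:* Let $B$ be a block of a member $g$. Form a graph $G_B$ on $H$ by joining distinct members $h$ and $h'$ when $B$ is not contained in a block of $h\wedge h'$. For $\omega\in B$, this means that $h\wedge h'\not\le_\omega g$. The node $g$ is isolated.

For $\Gamma\subseteq H$, let $Z(B,\Gamma)$ be the sum of $\prod_{h\in\Gamma}\varphi_h(B_h)$ over all choices of blocks $B_h$ that meet one another and meet $B$. By Theorem 3.4, the marginal we want is $Z(B,H)$.

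Blocks of two non-adjacent members that both meet $B$ must meet each other, since the partitions commute. So if $\Gamma$ is a union of components of $G_B$, then $Z(B,\Gamma)$ is the product of the values for these components. Also, $Z(B,\{g\})=\varphi_g(B)$.

Let $\Gamma$ be a component other than $\{g\}$. Take $\omega\in B$ and a join tree for $H_\omega$. If $h$ and $h'$ are adjacent in $G_B$, then so are successive nodes on the tree path between them. Hence $\Gamma$ is a subtree. Its node $d$ nearest to $g$ satisfies

$$g\wedge h\le_\omega g\wedge d\quad\text{for all }h\in\Gamma.$$

By Lemma 2.1, this then holds for every $\omega$ in $B$.

Let $B'$ be a block of $d$ that meets $B$, and take $\omega\in B\cap B'$. For $h\in\Gamma$ and $h'\notin\Gamma$, we have $h\wedge h'\le_\omega g\wedge h\le_\omega d$. So $\Gamma$ is a union of components of $G_{B'}$. The case $h'=g$ shows that any block of $h$ that meets $B'$ also meets $B$. Therefore

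$$Z(B,\Gamma)=\sum_{B'}\varphi_d(B')\prod_{\Gamma'}Z(B',\Gamma'),$$

where $B'$ runs over the blocks of $d$ that meet $B$, and $\Gamma'$ over the components of $G_{B'}$ inside $\Gamma\setminus\{d\}$.

The sets $\Gamma'$ are smaller than $\Gamma$, so the recursion ends. There are at most $n^2N$ values to store, and each costs $O(nN)$ operations. ∎

### 3.6. Example

Take a cubic bipartite graph with $n$ vertices, and color its edges properly with three colors. A point of $\Omega$ is a color together with one bit for each edge of that color. For a set $E$ of edges, let $x_E$ be the partition that records the color and the bits on the edges of $E$ having that color. The $x_E$ and $0$ form a frame lattice. For each vertex, let $H$ contain the partition given by its three edges. Each member has six blocks.

At any $\omega$, only the edges of one perfect matching matter, and so $H$ is a local hypertree. It is not a hypertree, because the edges of a cycle give a ring.

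Suppose the graph has treewidth $w$. Any hypertree cover of $H$ in this lattice yields a tree decomposition of the graph, if we replace each $x_E$ by the endpoints of the edges in $E$. So some domain in the cover has more than $w/2$ edges, and hence at least $2^{w/6}$ blocks. For expanders, this is exponential in $n$.

## 4. Belief Functions

In this chapter $\Omega$ is finite. A potential on $x$ is the distribution $m$ of a random non-empty $x$-measurable set $R$. Its marginal on $y$ is the distribution of $R^y$.

In the example just given, a single set can contain points of all three colors, and so a random set can carry dependence around a cycle that no one point sees. We will show that something of this kind happens whenever a local hypertree is not a hypertree.

### 4.1. The Members Above a Domain

Suppose $z$ fits $H$, and let $H_z$ consist of the members above $z$. Call a set $R$ *full* if $R^z=\Omega$.

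**Lemma 4.1.** Suppose $H$ is regular for belief functions. Then

(i) every consistent collection of belief functions on $H_z$ that is carried by full sets has a joint, and

(ii) $H_z$ is regular for subsets.

*Proof:* (i) Let $\{m_h\}$ be the collection. If $A$ is $h$-measurable for some $h\in H_z$, set $\beta(A)=m_h\{R\mid R\subseteq A\}$. This is well defined, because a set that is both $g$-measurable and $h$-measurable is $(g\wedge h)$-measurable. Set $\beta(A)=0$ for all other $A$.

Möbius inversion gives a signed measure $\mu$ on the non-empty sets with $\sum_{R\subseteq A}\mu(R)=\beta(A)$. Its marginals are the $m_h$. For $h\ge z$, the set $R^h$ determines whether $R$ is full. So we may restrict $\mu$ to the full sets without changing these marginals.

Let $\nu$ give mass one to each non-empty set that is not full. If a member $g$ is not above $z$, then some block $F$ of $z$ contains no block of $g$, by Lemma 2.1. Thus $A=(A\setminus F)^g$ for every $g$-measurable $A$, and the marginal of $\nu$ on $g$ is positive on every non-empty $g$-measurable set.

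For small $\varepsilon>0$, therefore, $\nu+\varepsilon\mu$ has non-negative marginals on all the members of $H$. After normalization, these marginals have a joint. Condition this joint on the event that $R$ is full.

(ii) Consistent subsets $R_h$ on $H_z$ have a common marginal $A$ on $z$. Apply (i) to the point masses on the sets $R_h\cup(\Omega\setminus A)$. If $R$ has positive mass under the resulting joint, then $R\cap A$ is a joint for $\{R_h\}$, by (2.2). ∎

### 4.2. Regular Hypergraphs

**Theorem 4.2.** If $\Omega$ is finite, then $H$ is regular for belief functions if and only if it is a hypertree.

*Proof:* Suppose $H$ is a hypertree and $\{m_h\}$ is consistent. Following a construction ordering, draw $R_i$ from $m_{h_i}$, conditional on its having the same marginal as $R_{b(i)}$ on $h_i\wedge h_{b(i)}$.

Suppose inductively that $R=R_1\cap\dots\cap R_{i-1}$ has the marginals $R_1,\dots,R_{i-1}$. Set $y=h_1\vee\dots\vee h_{i-1}$. By (2.3), $R$ and $R_i$ have the same marginal on $y\wedge h_i$. By (2.1) and (2.2), $R\cap R_i$ has marginal $R$ on $y$ and marginal $R_i$ on $h_i$. So the distribution of $\bigcap R_i$ is a joint.

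Now suppose $H$ is regular. By Lemma 4.1, with $z=0$, it is a local hypertree. If $H$ has a join tree in $L$, then this is a join tree for every $H_\omega$. By Lemma 2.2, an outward ordering satisfies (2.3) in every $L_\omega$. Partitions with the same block at every point are equal, so $H$ is a hypertree.

It remains to rule out a tight ring $a_1,\dots,a_k$ in $L$, with base $z$. Each $a_i$ splits some block of $z$. There are two cases.

*Case 1: some block of $z$ is split by every $a_i$.* Take $\omega$ in this block. For $h\in H_z$, the meet $h\wedge a_i$ is either $z$ or $a_i$, and these remain distinct in $L_\omega$. So $a_i\le_\omega h$ if and only if $a_i\le h$. Thus the image of $H_z$ in $L_\omega$ has a ring. This contradicts Lemmas 3.2 and 4.1.

*Case 2: no block of $z$ is split by every $a_i$.* After renumbering the ring, we may assume that some block is split by $a_1$ and not by $a_k$. Take $\omega$ in this block.

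The interval $[z,e_k]$ contains only $z$, $a_1$, $a_k$, and $e_k$. Indeed, any other element $p$ would satisfy $p\vee a_k=e_k$ and $p\wedge a_1=z$. Since $a_k\sim_\omega z$, we would have $p\sim_\omega e_k$, and hence $z\sim_\omega a_1$, which is false.

For each $i$, choose a block $A_i$ of $a_i$ that is not a block of $z$. For a set $J$ of indices, let $R_J=\Omega\setminus\bigcup_{i\in J}A_i$. Let $\sigma(x)=\{i\mid a_i\le x\}$. We claim that

$$(R_J)^x=R_{J\cap\sigma(x)}\quad\text{for all }x\ge z, \tag{4.1}$$

provided that $J$ has at most one element or equals $\{k,1\}$. For $J=\{i\}$, this follows from (2.1), since $x\wedge a_i$ is $a_i$ or $z$. For $J=\{k,1\}$, we may replace $x$ by $x\wedge e_k$. The four possibilities then follow from (2.2) and the previous case.

Now impose conditions on bits $\xi_1,\dots,\xi_k$. Require $\xi_i\ne\xi_{i+1}$ for $i<k$. Require either $\xi_k=\xi_1$ or $\xi_k\ne\xi_1$, whichever makes the $k$ conditions contradictory.

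For $h\in H_z$, the set $\sigma(h)$ is empty, a single index, or a consecutive pair. Choose the bits with indices in $\sigma(h)$ uniformly, subject to the condition on the pair if there is one. Let $m_h$ be the distribution of $R_J$, where $J=\{i\in\sigma(h)\mid\xi_i=1\}$. Only the sets $J$ allowed in (4.1) occur, and each single bit is fair. So the collection is consistent and is carried by full sets.

By Lemma 4.1, it has a joint. Take a set $R$ of positive mass, and let $\xi_i=1$ exactly when $R$ misses $A_i$. These bits satisfy all $k$ conditions, which is impossible. ∎

## 5. Probability Distributions

Again $\Omega$ is finite. A potential on $x$ is a probability distribution on the blocks of $x$, and we marginalize by summing. Throughout this chapter, "regular" means regular for probability.

### 5.1. Local Hypertrees

**Theorem 5.1.** Every local hypertree is regular.

*Proof:* A consistent collection $\{P_h\}$ assigns a well-defined probability $P(A)$ to each set that is measurable for some member. Run the procedure of Section 3.2 from a member $g$. Draw $B_1$ from $P_g$, and draw $B_i$ from $P_{h_i}$ conditional on the block of $h_i\wedge h_{b(i)}$ that contains $B_{b(i)}$.

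By Lemma 3.3, the outcome is a block of $\vee H$. The block containing $\omega$ is reached by just one sequence of choices, and its probability is

$$\prod_{h\in H}P([\omega]_h)\Big/\prod_{i\ge2}P\big([\omega]_{h_i\wedge h_{b(i)}}\big),$$

or zero if the numerator vanishes. By Lemmas 3.3 and 2.2, the denominator runs over the separators of a join tree for $H_\omega$, and so it does not depend on $g$. We therefore obtain the same distribution from every starting member $g$, and its marginal on $g$ is $P_g$. Any distribution on $\Omega$ that induces it is a joint. ∎

### 5.2. An Exception

Let $\Omega=GF(2)^3$, with coordinates $X,Y,Z$, and let $L$ consist of the partitions given by subspaces of linear forms. Let $H$ have the four members

$$(X,Y),\qquad(Y,Z),\qquad(X,Z),\qquad(X+Y,\;Y+Z).$$

Here $L_\omega=L$, and $X,Y,Z$ is a ring. So $H$ is not a local hypertree.

Yet $H$ is regular. The sixteen blocks of its members are exactly the pairs consisting of a point of even weight and a point of odd weight. By Lemma 5.3 below, a consistent collection has a signed joint $\mu$. The minimum of $\mu$ on the even points and its minimum on the odd points have a non-negative sum. So we can make $\mu$ non-negative by adding a constant on one class and subtracting it on the other, and this leaves the marginals unchanged.

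This is the known fact that the triangle inequalities describe the cut polytope of $K_4$ (Barahona and Mahjoub 1986). The Mermin square with even parity gives another exception (Okay, Chung, and Ipek 2022).

We say that a frame lattice has a *Fano section at* $\omega$ if there are domains $z\le u$ with two properties. First, $u$ splits $[\omega]_z$ into eight blocks. Second, these blocks can be labelled by $GF(2)^3$ so that each of the seven nonzero linear functionals partitions them in the same way as some domain between $z$ and $u$. We will show that every exception requires such a section.

### 5.3. A Reference Distribution

For commuting partitions that have blocks of equal size, the averaging operators commute (see Bailey 1996). In a frame lattice we can obtain this without equal sizes by choosing the weights suitably.

**Lemma 5.2.** There is a positive distribution $\pi$ on $\Omega$, uniform on the blocks of each atom of $L$, whose conditional expectations satisfy $E_xE_y=E_{x\wedge y}$ for all $x$ and $y$ in $L$.

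*Proof:* For $x\le y$, let $N_\omega(x,y)$ be the number of blocks of $y$ inside $[\omega]_x$. Since the partitions commute, $N_\omega(x,x\vee y)=N_\omega(x\wedge y,y)$ for all $x$ and $y$. So $N_\omega$ takes the same value on projective intervals.

Choose a maximal chain $0=x_0<\dots<x_m=1$. Select a point of $\Omega$ by choosing, at each step, a block of $x_j$ uniformly inside the current block of $x_{j-1}$. The point $\omega$ has probability $\pi(\omega)=\prod_j N_\omega(x_{j-1},x_j)^{-1}$. By the Jordan–Hölder theorem, this does not depend on the chain. Taking a chain through $x$, we see that $\pi([\omega]_x)$ is the corresponding product from $0$ to $x$.

Joining with $x$ transposes a maximal chain of $[x\wedge y,y]$ onto one of $[x,x\vee y]$. Hence

$$\pi([\omega]_{x\vee y})\,\pi([\omega]_{x\wedge y})=\pi([\omega]_x)\,\pi([\omega]_y).$$

Together with commutation, this says that $x$ and $y$ are independent given $x\wedge y$. ∎

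**Lemma 5.3.** Every consistent collection of distributions has a signed joint.

*Proof:* Let $f_h$ be the density of $P_h$ with respect to $\pi$. Consistency says that $E_gf_h=E_hf_g$. Decompose the real functions on $\Omega$ into common eigenspaces of the commuting projections $E_h$. In each eigenspace, the $f_h$ for which $E_h$ acts as the identity have the same component. Give $f$ this component, or zero if there is no such $h$. Then $E_hf=f_h$ for all $h$. ∎

### 5.4. Three Operations

The *restriction* of $H$ to a domain $w$ is the hypergraph $\{h\wedge w\}$ on the lattice $[0,w]$, whose points are now the blocks of $w$.

Next, let $F=[\omega]_z$, and suppose $F$ is measurable for some member of $H$. The domains above $z$ induce a frame lattice on $F$, and any $h$ induces the same partition of $F$ as $h\vee z$. The *contraction* to $F$ consists of the partitions induced by all the members. The *link* at $F$ consists only of those induced by members for which $F$ is measurable.

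**Lemma 5.4.** Restrictions, contractions, and links of a regular hypergraph are regular.

*Proof:* Consistent densities $f_h$ on the domains $h\wedge w$ are also consistent as densities on the domains $h$, because $E_{g\wedge h}f_h=E_{g\wedge h\wedge w}f_h$. This settles restrictions.

Given a consistent collection on the contraction, take a signed joint $\mu$ on $F$, and extend it by zero. Its marginals on $H$ are non-negative, so they have a joint. This joint is carried by $F$, since $F$ is measurable for some member.

Given a consistent collection on the link, again take a signed joint $\mu$ on $F$. Put mass $\varepsilon\mu$ on $F$ and mass one on each point outside $F$. By Lemma 2.1, a member for which $F$ is not measurable has no block inside $F$. So for small $\varepsilon>0$, all the marginals on $H$ are non-negative. Normalize them, take a joint, and condition on $F$. ∎

Call a domain of rank two a *line*.

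**Lemma 5.5.** Suppose $H$ is regular.

(i) If three distinct atoms below a line each fit, then the line fits.

(ii) If $a_1,\dots,a_k$ is a ring of atoms, then some maximal member meets some side $e_i$ in an atom other than $a_i$ and $a_{i+1}$.

*Proof:* (i) Otherwise the restriction to the line consists of atoms and possibly $0$. Blocks of distinct atoms always meet, so any choice of one block for each atom gives consistent point masses. But blocks of two of the atoms determine the block of the third. Choosing a different block for the third leaves no joint.

(ii) Suppose not, and omit the members that are not maximal. Choose two blocks $A_i^0$ and $A_i^1$ of each $a_i$, and give each probability one half. On $e_i$, give probability one half to each of $A_i^0\cap A_{i+1}^0$ and $A_i^1\cap A_{i+1}^1$, except that for $i=k$ we match the blocks crosswise.

Give a member above $e_i$ the density, with respect to $\pi$, of this distribution on $e_i$. Give a member above just one $a_i$ the density of the distribution on $a_i$. Give every other member density one. The meet of any two members intersects $e_i$ in $0$, $a_i$, $a_{i+1}$, or $e_i$. So the collection is consistent, by Lemma 5.2. No point satisfies the conditions on all $k$ sides, so there is no joint. ∎

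### 5.5. The Converse

**Theorem 5.6.** Suppose $\Omega$ is finite, $H$ is regular, and $H_\omega$ is not a hypertree. Then $L$ has a Fano section at $\omega$. Consequently, in a lattice with no Fano section, the regular hypergraphs are exactly the local hypertrees.

*Proof:* We use induction on the size of $\Omega$. A Fano section found after one of our three operations at $\omega$ is also a Fano section of $L$. So we are done whenever an operation shrinks $\Omega$ and leaves a ring in the local lattice.

*Step 1: reduction to atoms.* By Lemmas 3.1 and 2.3, $H_\omega$ has a tight ring, with base $z$ say. The ring survives in the link at $[\omega]_z$, so we may assume that $z=0$.

Only $0$ is equivalent to $0$ under $\sim_\omega$. So minimal representatives of the ring's terms are atoms of $L$, and for an atom $a$ the relations $a\le h$ and $a\le_\omega h$ are equivalent. Thus $H$ has a ring of atoms, and every such ring survives in $L_\omega$.

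Let $a_1,\dots,a_k$ be a shortest ring of atoms. By restriction, we may assume that its join is $1$. Every domain is then a join of atoms. If $x<y$, there is an atom $a$ with $a\wedge y=a$ and $a\wedge x=0$, and so $x\not\sim_\omega y$. Hence $L_\omega=L$. We omit the members that are not maximal.

*Step 2: the case $k\ge4$.* In this case, three atoms that fit in pairs also fit together. By Lemma 5.5, we may assume that $e_1$ has an atom $p$ other than $a_1$ and $a_2$.

No such atom $p$ fits with any of $a_3,\dots,a_k$. If it fitted with $a_3$, then $\{p,a_2,a_3\}$ would fit, and hence so would $\{a_1,a_2,a_3\}$. The same argument applies to $a_k$. And if $j$ were the least index with $3<j<k$ such that $p$ fits with $a_j$, then $p,a_2,\dots,a_j$ would be a shorter ring.

Fix $p$, and contract to $[\omega]_p$. This replaces each $h$ by $h\vee p$. Set $c_2=e_1$, and $c_j=a_j\vee p$ for $j\ge3$. Cyclically consecutive terms of $c_2,\dots,c_k$ fit the contraction.

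Suppose $c_j\le h\vee p$. Then $(h\wedge c_j)\vee p=c_j$, by modularity, and so $h$ is above an atom of $c_j$ other than $p$. For $j\ge3$ this atom must be $a_j$, by Lemma 5.5, because the line $c_j$ does not fit $H$. For $j=2$ it is an atom of $e_1$. Among $a_3,\dots,a_k$, such an atom fits only with $a_3$, only with $a_k$, or with none.

It follows that $c_2,\dots,c_k$ is a ring for the contraction, and the induction applies.

*Step 3: the lattice when $k=3$.* Now $L$ has rank three, $1$ does not fit, and the three sides are members of $H$. Any two distinct lines meet in an atom. No atom $a$ lies below three lines that fit, for Lemma 5.5, applied to the link at $[\omega]_a$, would then make $1$ fit.

By Lemma 5.5, $H$ has a member $g$ that is a line other than the sides. By the preceding remark, $g$ is above no $a_i$. So the atoms $p_i=g\wedge e_i$ are distinct.

If $g$ had a fourth atom $s$, then the line $s\vee a_3$ would contain three atoms that fit, namely $s$, $a_3$, and its meet with $e_1$. It would then be a third line above $a_3$ that fits. So $g$ has exactly three atoms.

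Both $g$ and $e_1$ are complements of $a_3$, so $[0,g]$ and $[0,e_1]$ are isomorphic. The same reasoning applies to the other sides. Hence the atoms of $e_i$ are exactly $a_i$, $a_{i+1}$, and $p_i$. Any two of these have meet $0$ and join $e_i$. They are therefore the rows, columns, and symbols of a Latin square whose cells are the blocks of $e_i$. The three squares have a common order $m\ge2$.

*Step 4: the order is two.* Suppose $m\ge3$. Given a cell of one of the squares, assign it probability $1/m$. Assign zero to the other cells that share its row, column, or symbol, and assign $1/(m(m-2))$ to each remaining cell. Every other row, column, and symbol has $m-2$ of these remaining cells. So the marginals on all three atoms are uniform, and the given row forces the given column.

Choose blocks $A_i$ of $a_i$, and a second block $A_1'$ of $a_1$. Use distributions of this kind on the three sides, so that $A_1$ forces $A_2$, $A_2$ forces $A_3$, and $A_3$ forces $A_1'$. Give the other members their marginals under $\pi$. A side meets any other member in an atom or in $0$, so the collection is consistent. It has no joint, since $A_1$ has positive probability.

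Thus $m=2$. The atoms $a_1,a_2,a_3$ identify $\Omega$ with $GF(2)^3$, and the $p_i$ are the sums of two coordinates. The sum of all three coordinates is $(p_1\vee a_3)\wedge(p_2\vee a_1)$. This is a Fano section. ∎

### 5.6. Example

**Corollary 5.7.** Let $L$ be the lattice of partitions of a finite group $G$ into cosets of normal subgroups. The regular hypergraphs on $L$ coincide with the hypertrees if and only if no quotient of $G$ has a central subgroup isomorphic to $(\mathbb Z/2)^3$.

*Proof:* Here $L_\omega=L$. A Fano section gives normal subgroups $N\le M$ such that $M/N$ has order eight and has seven subgroups of index two, all normal in $G/N$. Then $M/N\cong(\mathbb Z/2)^3$. Its subgroups of order two are intersections of those of index two, so they are normal and hence central. If $G$ has no such $M/N$, Theorem 5.6 applies.

Conversely, given such an $M/N$, take the four partitions that induce the example of Section 5.2 on each coset of $M$. They do not form a hypertree. A consistent collection assigns one mass to each coset of $M$, and it has a joint within each coset. So the four partitions form a regular hypergraph. ∎

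Thus Vorob'ev's theorem holds, with Shafer's definition of hypertree, for every group of odd order. It holds for a finite abelian group exactly when the Sylow 2-subgroup can be generated by two elements.
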